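\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\sgn}{\operatorname{sign}}
\title{Detection of random switches at the information bound\\ when the noise law is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is retrospective detection of random switches of location in $N$ dependent observations with an unknown symmetric noise law. Brodsky and Darkhovsky obtained exponentially small errors for this problem under the $\psi$-mixing and Cram\'er conditions, and compared them with an information bound by the order in $N$. We construct a test that attains the information bound up to a constant factor in the exponent, uniformly in the noise law and in the probabilities and sizes of the switches. In theorem 1 its type 1 error is bounded for every symmetric law. In theorem 2 its type 2 error is bounded, first for every continuous symmetric noise and then in terms of the information $I$ carried by one observation. For every symmetric log-concave noise and summable $\psi$-mixing coefficients, both errors are at most $e^{-t}$ once $NI$ exceeds a constant multiple of $t+\ln\ln N$ in the case of binary switching, and of $t+\sqrt{t\ln N}$ for any number of regimes with shifts of one sign. In theorem 3 we show that neither condition can be weakened, even for independent observations with a known noise law.
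\end{abstract}

\section*{1. Introduction}

This paper is concerned with deciding, from a complete sample, whether an observed sequence has made random departures from its ordinary regime. In the basic model each observation has the density
$$
f(x)=(1-\epsilon)f_0(x)+\epsilon f_0(x-h),
$$
where $f_0$ is symmetric about zero and $f_0,\epsilon,h$ are unknown.

We begin with earlier work. Brodsky and Darkhovsky (2013, theorems 1 and 2; see also 2017) proposed a test whose two errors decrease exponentially in $N$ under the $\psi$-mixing and Cram\'er conditions. Their theorem 3, a lower bound for estimation of $\epsilon$, identifies the relevant quantity of information,
$$
J(\epsilon)=\int\frac{(f_0(x)-f_0(x-h))^2}{f(x)}\,dx .
$$
For detection the corresponding exponent is $NI$, where $I=\epsilon^2J(\epsilon)$. Their upper and lower exponents are both linear in $N$, but the ratio of the two is unbounded when switches are rare (see 2.3). Three other lines of research bear on this gap.

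\medskip\noindent{\it Mixtures with a known noise law}

Detection boundaries for independent data were found by Ingster (1997) and Donoho and Jin (2004) in the Gaussian case, and by Cai and Wu (2014) for general known null laws. Laurent, Marteau and Maugis-Rabusseau (2016) gave non-asymptotic separation conditions. Gadat, Kahn, Marteau and Maugis-Rabusseau (2020) studied estimation when $\epsilon$ or $h$ is small. An iterated logarithm caused by the unknown shift appears already in Hartigan (1985).

\medskip\noindent{\it Mixtures with an unknown symmetric noise law}

Estimation at fixed parameter values was studied by Bordes, Mottelet and Vandekerkhove (2006), Hunter, Wang and Hettmansperger (2007) and Butucea and Vandekerkhove (2014). Balabdaoui and Doss (2018) treated log-concave noise. The closest work on detection is Arias-Castro and Wang (2017). For independent data, their sign-based version of higher criticism attains the detection boundary for generalized Gaussian noise at the level of powers of $N$.

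\medskip\noindent{\it Adaptation in the location model}

The idea of learning the score from the magnitudes of the observations goes back to adaptive estimation (Stone, 1975). Compton and Valiant (2025) attain the two-point Hellinger rate for a location parameter up to polylogarithmic factors under log-concavity. They also show that symmetry and unimodality are not enough for this. We recall, without a checked reference, more recent work on the location model that uses gaps between dyadic quantiles under a monotone hazard condition, and we claim no priority for that device.

\medskip
Our aim is to reach the exponent $NI$ with a single test, for all sample sizes and for dependent data, and to find exactly how much information is needed before this becomes possible. The answer is $\ln\ln N$ for one abnormal regime and $\sqrt{\ln N}$ for an unrestricted number of them. The lower bounds hold with $f_0$ known. Thus, in the worst case over a class containing all symmetric log-concave densities, ignorance of the noise law costs only a constant factor.

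The paper is arranged as follows. We describe the method, state theorem 1 on the type 1 error and theorem 2 on the type 2 error, and give examples. Theorem 3 establishes optimality. We then pass to $\psi$-mixing without a rate, which recovers the exponential bounds of Brodsky and Darkhovsky without any moment or smoothness condition. Theorems 1 and 2 are proved at the end.

\section*{2. Binary and multiple switchings}

\subsection*{2.1. Problem statement and description of the detection method}

The observations $x_1,\dots,x_N$ have a common distribution function $F$. The hypothesis $H_0$ says that $F$ is symmetric about zero. Under the alternative
$$
F(x)=(1-\epsilon)F_0(x)+\sum_{r=1}^k\epsilon_rF_0(x-h_r),\qquad \epsilon_r>0,\quad \epsilon=\sum_{r=1}^k\epsilon_r\le\tfrac12 . \eqno(1)
$$
Here $F_0$ is continuous and symmetric about zero, and the shifts $h_r\ne0$ have a common sign. (With shifts of both signs $F$ could be symmetric.) The method uses none of $F_0,k,\epsilon_r,h_r$, nor the sign. Binary switching is the case $k=1$.

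A {\it score} is an odd measurable function $u$ with $|u|\le1$. We write $\E u$ for $\int u\,dF$. For heights $a_j\in[0,1]$ and points $b_j\in[0,\infty]$, the {\it step score} is
$$
u_{a,b}(x)=\sgn(x)\max\{a_j:\ b_j<|x|\},\qquad \max\emptyset=0 .
$$
The method has two parameters: a number $t\ge3$, which sets the error level, and an integer spacing $q\ge1$.

\medskip
1) Put $n=\lfloor N/3q\rfloor$ and cut $x_q,x_{2q},\dots,x_{3nq}$ into three consecutive sub-samples of size $n$. Put
$$
d=\max\bigl\{0,\lfloor\log_2(n/(10^4t))\rfloor\bigr\}.
$$
If $d=0$, accept $H_0$.

2) Let $y_0=0$ and $y_{d+1}=\infty$. For $1\le j\le d$ let $y_j$ be the $\lceil n2^{-j}\rceil$-th largest absolute value in the first sub-sample. Define the histogram $\tilde p=2^{-i}/(y_i-y_{i-1})$ on each nonempty interval $(y_{i-1},y_i]$, $1\le i\le d$, and put
$$
m_j(h)=\int_{\max(0,\,y_j-h)}^{y_j}\tilde p(y)\,dy,\qquad h>0 .
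$$

3) Form three kinds of scores.

a) The family $\mathcal V$ consists of the step scores with heights $a_j=2^{-j}$, $1\le j\le d$, where each $b_j$ is either $\infty$ or an absolute value from the first sub-sample.

b) For $z\ge0$ let $[z]$ be the largest element of $\{0,2^{-d},2^{-d+1},\dots,1\}$ not exceeding $z$. For each $l\ge1$ the family $\mathcal U_l$ consists of the step scores with $b_j=y_j$ and
$$
a_j=\Bigl[2^j\sum_{r=1}^l\theta_r\,m_j(\eta_r)\Bigr]\quad(1\le j\le j_0),\qquad a_j=\tfrac14\quad(j_0<j\le d),
$$
for all $\theta_r\ge0$, $\eta_r>0$ and $0\le j_0\le d$. Because of the rounding this family is finite.

c) Put $\phi_j(x)=2^{j/2}\sgn(x)\,\mathbb I\{y_j<|x|\le y_{j+1}\}$, and let $\hat z_j$ be the mean of $\phi_j$ over the second sub-sample. Put
$$
u_*=\varkappa\sum_{j=1}^d\hat z_j\phi_j,\qquad \varkappa=\tfrac12\min(1,\sqrt{t/d}).
$$
If $\sup|u_*|>1$, replace $u_*$ by zero.

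4) For a score $u$, sum over the third sub-sample:
$$
S(u)=\frac1{256}\sum_i\Bigl(u(x_i)-\frac{u^2(x_i)}8\Bigr).
$$
Assign the penalty ${\rm pen}(u)=\ln|\mathcal V|$ to the members of $\mathcal V$, the penalty $l+\ln|\mathcal U_l|$ to the members of $\mathcal U_l$, and the penalty $0$ to $u_*$. Compute the maximum over all these scores and both signs,
$$
\Psi_N=\max\{S(\pm u)-{\rm pen}(u)\}.
$$

5) Reject $H_0$ if $\Psi_N>3t$.

\medskip
Choosing a direction on one part of the data and testing it on another is a known device; see Wasserman, Ramdas and Balakrishnan (2020) and Kim and Ramdas (2024). The point of step 3b is that the magnitudes predict, up to a constant factor, how the imbalance of signs is spread over the tail. Only a polylogarithmic number of profiles per regime then has to be tried.

\subsection*{2.2. Main results}

We use the following assumptions.

\medskip
A1. {\bf Mixing condition.} Let $\psi(m)$ be the supremum of $|\Pb(AB)/(\Pb(A)\Pb(B))-1|$ over all $s$ and all events of positive probability $A\in\sigma(x_i,i\le s)$, $B\in\sigma(x_i,i\ge s+m)$. We assume that
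$$
\sum_{j\ge1}\psi(jq)\le1 .
$$
Such a $q$ exists whenever $\psi$ is summable from some lag on. An example is independent noise added to an irreducible aperiodic stationary finite Markov chain of regimes. For independent data $q=1$. Summability is removed in 2.5.

\medskip
A2. {\bf Hazard condition.} $F_0$ has an even density $f_0$ which is nonincreasing on $[0,\infty)$, and $f_0(y)/(1-F_0(y))$ is nondecreasing on $\{y\ge0:F_0(y)<1\}$.

Every symmetric log-concave density satisfies A2. Discontinuous and compactly supported densities are allowed.

\medskip
Below, $c$ and $C$ denote positive absolute constants.

\bigskip\noindent{\bf Theorem 1.} {\it Suppose A1 holds and $F$ is any law symmetric about zero. Then $H_0$ is rejected with probability at most $e^{-t}$.}

\bigskip
To describe the type 2 error, put for $y\ge0$
$$
T(y)=\Pb\{|x_1|>y\},\qquad M(y)=\Pb\{x_1>y\}-\Pb\{x_1<-y\},\qquad \rho(y)=\frac{|M(y)|}{T(y)},
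$$
with $\rho=0$ where $T=0$. Define
$$
D=\E\sup_{0\le y<|x_1|}\rho^2(y),\qquad I=\int\frac{(f-f_0)^2}{f}\,dx .
$$
The second quantity is used when $F_0$ and $F$ have densities $f_0$ and $f$. For $k=1$ it equals $\epsilon^2J(\epsilon)$. Since $f\ge f_0/2$, we have $I\le1$.

Under (1), $\int_0^\infty|M(y)|\,dy=\sum_r\epsilon_r|h_r|>0$. Hence $0<D\le1$ for every alternative.

\bigskip\noindent{\bf Theorem 2.} {\it There is an absolute constant $C$ with the following property. Suppose A1 and (1) hold. Then $H_0$ is accepted with probability at most $e^{-t}$ in each of these cases:

1) $nD\ge C(t+\ln^2n)$;

2) A2 holds and $nI\ge C\,(t+k\ln(d+1))$;

3) A2 holds and $nI\ge C\,(t+\sqrt{td})$.}

\bigskip
Case 1 imposes no condition on the shape or the tails of the noise. Its exponent dominates the signal-to-noise ratio of every odd nondecreasing $u$ with $\E u^2<\infty$. Indeed, writing $u(y)=\nu([0,y))$ for almost all $y>0$, we get
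$$
|\E u|\le\int\rho\,T\,d\nu\le\E\Bigl[u(|x_1|)\sup_{y<|x_1|}\rho(y)\Bigr]\le\sqrt{D\,\E u^2}.
$$
In particular, $D\ge(\epsilon h)^2/\E x_1^2$ for a binary mixture with finite variance.

\subsection*{2.3. Choice of the threshold}

No training sample without switches is needed. For errors at most $\alpha\le e^{-3}$, take $t=\ln(1/\alpha)$.

To detect all binary alternatives with information at least $I_0$, take $t=nI_0/2C$. Under A1 and A2 both errors are then at most
$$
\exp(-cNI_0/q)
$$
as soon as $nI_0$ exceeds a constant multiple of $\ln\ln(e^e/I_0)$. This holds for all $f_0,\epsilon,h$ at once.

\medskip\noindent{\bf Examples}

a) Let $f_0$ be standard normal, $h=\sqrt{2\ln(1/\epsilon)}$ and $\epsilon\to0$. On $x>h$ we have $1-f_0/f\ge1/3$, so $I\ge\epsilon/18$. Theorem 2 gives detection from $O(\epsilon^{-1}\ln\ln(1/\epsilon))$ observations. The limit of the Brodsky--Darkhovsky statistic is $\sup_b|\int_{|x-\epsilon h|<b}(x-\epsilon h)\,dF|=O(\epsilon h)$. The exponent in their theorem 2 is therefore $O(N\epsilon^2\ln(1/\epsilon))$, against our $cN\epsilon$.

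b) Let $f_0(x)=(1-|x|)_+$, $\epsilon=1/2$ and $h\to0$. Then $I\asymp h^2\ln(1/h)$, whereas $\sup_yM^2(y)/T(y)\asymp h^2$. So the signal-to-noise ratio of any single tail count, the building block of higher criticism, falls short of $I$ by a logarithmic factor.

c) Some shape condition is needed in cases 2 and 3. Let $F_0$ be uniform on $\bigcup_{|j|\le R}[2j-\frac12,2j+\frac12]$, with $h=1$ and $\epsilon=1/2$. Then $I=1$. But $F$ is uniform on $[-2R-\frac12,2R+\frac32]$, which is within $O(1/R)$ of a symmetric law in total variation.

\subsection*{2.4. Asymptotic optimality}

We now bound the errors of an arbitrary test from below. The observations are independent, $q=1$, and the test may depend on $f_0$. Denote by $w_1$ its type 1 error at $f_0$ and by $w_2$ its type 2 error at $f$.

\bigskip\noindent{\bf Theorem 3.} {\it 1) For every $f_0$, every alternative (1) and every test,
$$
w_1+w_2\ge\tfrac12e^{-NI}.
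$$
In particular, if $t\ge3$ and $NI\le t/2$, one of the errors exceeds $e^{-t}$.

2) There are absolute constants $c,d_0$ with the following property. Let $d\ge d_0$, $3\le t\le d$, $1\le k\le d$ and $f_0(x)=\frac12e^{-|x|}$. For every test with $w_1\le e^{-t}$ there is an alternative (1) with $k$ abnormal regimes such that
$$
NI\ge c\,k\ln(1+td/k^2)\qquad\mbox{and}\qquad w_2>e^{-t}.
$$}

Part 1 is the classical two-point bound. Part 2 adapts the second moment argument for sparse normal means (Baraud, 2002). The same $\sqrt{\ln N}$ occurs in testing against monotone Gaussian means (Wei, Wainwright and Guntuboyina, 2019).

\medskip\noindent{\bf Proof.} For any test between laws $P\ll Q$, the sum of the errors is at least $\frac12e^{-K(P,Q)}$, where the Kullback divergence satisfies $K(P,Q)\le\ln\int(dP/dQ)^2dQ$ (Tsybakov, 2009, section 2.4). Hence
$$
\mbox{sum of the errors}\ \ge\ \Bigl(2\int(dP/dQ)^2dQ\Bigr)^{-1}. \eqno(2)
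$$
Since $\int f_0^2/f=1+I$, this gives part 1. Note that $\frac12e^{-t/2}>2e^{-t}$ for $t\ge3$.

For part 2 put $m=\lfloor d/k\rfloor$. Split the grid $\{1+s/10:\ 1\le s\le km\}$ into $k$ groups of $m$ points. Define $\lambda$ and $\sigma$ by
$$
e^{41\lambda}-1=\frac{tm}{2k},\qquad\sigma^2=\frac\lambda N .
$$
Draw $h_r$ uniformly from the $r$-th group, independently for $r=1,\dots,k$, and put $\epsilon_r=\sigma e^{-h_r/2}$. Then $f=f_0(1+g)$, where
$$
g=\sum_rg_{h_r},\qquad g_h=\sigma e^{-h/2}(L_h-1),\qquad L_h(x)=e^{|x|-|x-h|}.
$$

Each $L_h$ is nondecreasing, has mean 1 under $f_0$, is at most $e^h$, and equals $e^h$ on $x>h$. Therefore, in $L^2(f_0)$ and for $h,h'\ge1$,
$$
0\le\langle g_h,g_{h'}\rangle\le\sigma^2e^{-|h-h'|/2},\qquad \|g_h\|^2\ge\sigma^2(\tfrac12-e^{-h})\ge\sigma^2/8 .
$$
We have $N\ge2^d$ and $\lambda\le\ln(1+d^2)$. So for $d\ge d_0$ both $\epsilon$ and $\sup g$ are at most $k\sigma e^{1/2+d/20}\le\frac12$. Thus every draw is an alternative of the form (1), and
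$$
NI=N\int\frac{g^2}{1+g}f_0\,dx\ge\frac{k\lambda}{16}\ge c\,k\ln(1+td/k^2).
$$

Let $P$ be the law of the sample averaged over the draw, and let $Q$ be its law under $f_0$. Take an independent second draw $(h'_r)$ with the function $g'$, and put $\varphi(h)=\sum_re^{-|h-h_r'|/2}$. Then
$$
\int(dP/dQ)^2dQ=\E\,(1+\langle g,g'\rangle)^N\le\E\exp\Bigl(\lambda\sum_r\varphi(h_r)\Bigr).
$$
Since $\sum_{s\in\mathbb Z}e^{-|s|/20}\le41$, on the grid we have $\varphi\le41$, and the sum of $\varphi$ over the grid is at most $41k$. By convexity, $e^{\lambda\varphi}\le1+\varphi\,(e^{41\lambda}-1)/41$. Conditionally on $(h'_r)$ the variables $\varphi(h_r)$ are independent, and their means sum to at most $41k/m$. The last expectation is therefore at most
$$
\exp\bigl((e^{41\lambda}-1)k/m\bigr)=e^{t/2}.
$$
By (2), $w_1$ plus the average of $w_2$ over the draw exceeds $2e^{-t}$. Hence $w_2>e^{-t}$ for some draw.

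Theorem 3 is proved.

\bigskip
Let $\nu_k(N,t)$ be the infimum of the numbers $\nu$ for which a single test has errors at most $e^{-t}$ under $H_0$ and under all alternatives with A2, at most $k$ abnormal regimes and $NI\ge\nu$. For independent data and $3\le t\le cN$, theorems 1--3 give
$$
\nu_1(N,t)\asymp t+\ln\ln N,\qquad\qquad\nu_\infty(N,t)\asymp t+\sqrt{t\ln N},
$$
with absolute constants. To see this, note that $d\asymp\ln N$ when $t\le d$, and use theorem 3 with $k=1$ and with $k=\lfloor\sqrt{td}\rfloor$. When $t>d$, the term $t$ dominates and part 1 of theorem 3 suffices.

In the same way, for fixed $\delta>0$ we get $\nu_k\asymp t+k\ln d$ when $k\le d^{-\delta}\sqrt{td}$, and $\nu_k\asymp t+\sqrt{td}$ when $k\ge\sqrt{td}$. Under A1 the upper bounds are multiplied by $q$.

\subsection*{2.5. Generalization: $\psi$-mixing without a rate}

Suppose only that $\psi(m)\to0$. By induction, the joint law of the $3n$ retained observations is at most $(1+\psi(q))^{3n}$ times the law of an independent sample from $F$. Theorems 1 and 2 apply to the independent sample. Hence they hold without A1, with $e^{-t}$ replaced by $e^{-t+3n\psi(q)}$.

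Fix $D_0\in(0,1]$. Take $t=nD_0/2C$ and choose $q$ with $3\psi(q)\le D_0/4C$. Then for all large $N$ both errors are at most
$$
\exp(-nD_0/4C),
$$
uniformly over $H_0$ and over all alternatives with $D\ge D_0$. Every alternative has $D>0$. So the exponential decay in theorem 1 and theorem 2(1) of Brodsky and Darkhovsky (2013) is available without the Cram\'er condition and without a density.

\section*{Conclusion}

For noise satisfying A2, one test attains the exponent $NI$ up to a constant factor, with no knowledge of the noise law or of the switches. The amount of information it needs is of the smallest possible order, both for binary switching and for an unrestricted number of regimes.

The constants are large and have not been optimized. For $k$ just below $\sqrt{td}$, the upper and lower bounds may differ by a factor of order at most $\ln\ln N$. Optimality under dependence is meant in the worst case and up to the factor $q$. Estimation of the parameters and an unknown centre of symmetry are not treated.

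\section*{Proofs of theorems}

Since $\psi(q)\le1$, the joint law of the three sub-samples is at most 4 times the product of their laws. We therefore argue as if the three sub-samples were independent of one another, and multiply the final probability by 4. Dependence inside each sub-sample is retained.

\bigskip\noindent{\bf Lemma 1.} {\it Let $X_1,\dots,X_n$ be one of the sub-samples and let $|v|\le1/6$. Then
$$
\E\exp\sum_iv(X_i)\le\exp(n\E v+12n\E v^2).
$$}

\noindent{\bf Proof.} We use the standard martingale decomposition. Put $\bar v=v-\E v$, so that $|\bar v|\le1/3$ and $\E\bar v^2\le\E v^2$. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$, with $\mathcal F_0$ trivial. For $l>i$ we have $|\E(\bar v(X_l)|\mathcal F_i)|\le\psi((l-i)q)\,\E|\bar v|$.

The martingale differences of $\sum_i\bar v(X_i)$ are $\Delta_i=\bar v(X_i)+R_i$, where
$$
R_i=\sum_{l>i}\E(\bar v(X_l)|\mathcal F_i)-\sum_{l\ge i}\E(\bar v(X_l)|\mathcal F_{i-1}).
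$$
By A1, $|R_i|\le2\E|\bar v|$. Hence $|\Delta_i|\le1$ and
$$
\E(\Delta_i^2|\mathcal F_{i-1})\le2(1+\psi(q))\E\bar v^2+8\E\bar v^2\le12\E v^2 .
$$
Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, and condition successively. \hfill$\square$

\medskip
Let $B$ be a set of probability $p$, and let $n_B$ be the number of points of a sub-sample in $B$. Lemma 1 with $v=\pm\mathbb I_B/120$ and Markov's inequality give
$$
\Pb\{n_B\ge\tfrac65np\}\le e^{-np/1200},\qquad\Pb\{n_B\le\tfrac45np\}\le e^{-np/1200}. \eqno(3)
$$

\noindent{\bf Lemma 2.} {\it Let $u$ be a fixed score.

a) If $\E u=0$, then $\E e^{S(u)}\le1$.

b) If $\E u^2\le4\E u$, then $\Pb\{S(u)\le n\E u/2048\}\le\exp(-n\E u/2048)$.}

\medskip\noindent{\bf Proof.} For $v=(u-u^2/8)/256$ we have $12\E v^2\le\E u^2/4096$. In case a), $\E v=-\E u^2/2048$, and lemma 1 applies. In case b), $\E v\ge\E u/512$ and $12\E v^2\le\E u/1024$. Lemma 1 for $-v$ gives $\E e^{-S(u)}\le e^{-n\E u/1024}$, and Markov's inequality finishes the proof. \hfill$\square$

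\bigskip\noindent{\bf Proof of theorem 1.}

Condition on the first two sub-samples. Every score is odd, so it has mean zero under $H_0$. By lemma 2a and the union bound,
$$
\Pb\{\Psi_N>3t\}\le4\cdot2\Bigl(1+1+\sum_{l\ge1}e^{-l}\Bigr)e^{-3t}\le21e^{-3t}\le e^{-t}.
$$

Theorem 1 is proved.

\bigskip\noindent{\bf Proof of theorem 2.}

The statistic $\Psi_N$ does not change when all observations change sign, so we may assume $h_r>0$. Put $T_0=1-F_0$ and $G=(1-\epsilon)\delta_0+\sum_r\epsilon_r\delta_{h_r}$. For $y\ge0$,
$$
M(y)=\int\bigl(T_0(y-h)-T_0(y+h)\bigr)G(dh)\ge0,
$$
$$
T(y)=\int\bigl(T_0(y-h)+T_0(y+h)\bigr)G(dh).
$$
It follows that
$$
T_0\le T\le M+2T_0 . \eqno(4)
$$
In all three cases $n\ge Ct$. So for large $C$ we have $d\ge1$ and
$$
10^4t\le n2^{-d}<2\cdot10^4t . \eqno(5)
$$

Call a score $u$ from step 3 {\it good} if
$$
\E u^2\le4\E u\qquad\mbox{and}\qquad n\E u\ge2048\,(3t+{\rm pen}(u)).
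$$
We shall show that a good score exists outside at most four events of probability at most $e^{-3t}$ each, all determined by the first two sub-samples. By lemma 2b the type 2 error is then at most $4\cdot5e^{-3t}\le e^{-t}$.

We need one property of step scores. If $a_j\le\rho(b_j)$ for every finite $b_j$, then
$$
\E u_{a,b}\ge\tfrac12\E u_{a,b}^2 . \eqno(6)
$$
Indeed, $|u_{a,b}|$ is a nondecreasing step function of $|x|$. Each of its jumps occurs at some $b_j$ and leads from a value $a'$ to $a_j>a'$. The jump contributes $(a_j^2-a'^2)T(b_j)$ to $\E u_{a,b}^2$. To $\E u_{a,b}$ it contributes
$$
(a_j-a')M(b_j)\ge(a_j-a')a_jT(b_j)\ge\tfrac12(a_j^2-a'^2)T(b_j).
$$

\medskip\noindent{\it Case 1.}

Put $a_j=2^{-j}$ and $b_j=\inf\{y\ge0:\rho(y)\ge2^{-j}\}$ for $1\le j\le d$. Since $\rho$ is continuous on $\{T>0\}$, we have $\rho(b_j)\ge a_j$ whenever $b_j$ is finite.

The score $u^\circ=u_{a,b}$ satisfies $|u^\circ(x)|\ge\frac12\sup_{y<|x|}\rho(y)$ whenever this supremum exceeds $2^{-d}$. By (5), $4^{-d}\le D/2$ for large $C$. Hence $\E(u^\circ)^2\ge D/8$, and (6) gives $\E u^\circ\ge D/16$.

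If $T(b_j)<D/32$, put $b_j'=\infty$. Otherwise consider an interval with left end $b_j$ which $|x_1|$ visits with probability $D/32$, and let $b_j'$ be an absolute value from the first sub-sample lying in it. By (3), all these values exist except with probability $d\,e^{-nD/38400}\le e^{-3t}$.

The score $u=u_{a,b'}$ belongs to $\mathcal V$. It satisfies $|u|\le|u^\circ|$ and $\E|u-u^\circ|\le\sum_j2^{-j}D/32\le D/32$. Therefore
$$
\E u\ge\tfrac12\E u^\circ\ge\max\bigl(\tfrac14\E u^2,\ D/32\bigr).
$$
Since ${\rm pen}(u)\le d\ln(n+1)$, this score is good for large $C$.

\medskip\noindent{\it Information and the imbalance of tails.}

From now on assume A2. Put $\gamma(y)=M(y)/T_0(y)$, with $\gamma=\infty$ where $T_0=0$.

The hazard $f_0/T_0$ is automatically nondecreasing on the negative half-line. So it is nondecreasing on the whole set $\{T_0>0\}$, and $\ln T_0$ is concave. Consequently $T_0(y-h)/T_0(y)$ is nondecreasing in $y$ and $T_0(y+h)/T_0(y)$ is nonincreasing. Thus $\gamma$ is nondecreasing.

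For $y\ge0$ with $T_0(y)>0$, monotonicity of the hazard also gives
$$
\frac{f_0(y-h)}{f_0(y)}\le\frac{T_0(y-h)}{T_0(y)},\qquad\frac{f_0(y+h)}{f_0(y)}\ge\frac{T_0(y+h)}{T_0(y)} .
$$
Moreover $f_0(y+h)\le\min(f_0(y),f_0(y-h))$. Integrating with respect to $G$, we obtain for $L=f/f_0$
$$
1-\gamma(y)\le L(-y)\le L(y)\le1+\gamma(y),\qquad L(-y)\le1 . \eqno(7)
$$
Since $f\ge f_0/2$, it follows that $|1-f_0(x)/f(x)|\le\min(1,2\gamma(|x|))$ for $F$-almost all $x$. Therefore
$$
I\le4\,\E\min(1,\gamma(|x_1|))^2 . \eqno(8)
$$
Finally, (4) shows that $T\le3T_0$ where $\gamma\le1$, and that $T\le3M$ where $\gamma>1$. Thus, on $\{T>0\}$,
$$
\min(1,\gamma)\le3\rho . \eqno(9)
$$

\medskip\noindent{\it The empirical quantiles.}

We claim that, except with probability $e^{-3t}$,
$$
\tfrac45\,2^{-j}\le T(y_j)\le\tfrac54\,2^{-j},\qquad 0\le j\le d. \eqno(10)
$$
For $j=0$ this is clear. For $j\ge1$ choose $y,y'$ with $T(y)=\frac542^{-j}$ and $T(y')=\frac452^{-j}$. If (10) fails at $j$, then either fewer than $n2^{-j}$ absolute values in the first sub-sample exceed $y$, or at least $n2^{-j}$ of them exceed $y'$. By (3) and (5) the total probability is at most
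$$
2\sum_{j=1}^d\exp(-n2^{-j}/1500)\le3e^{-6t}\le e^{-3t}.
$$

Fix a first sub-sample satisfying (10). Then
$$
\tfrac13\,2^{-j}\le\Pb\{y_{j-1}<|x_1|\le y_j\}\le\tfrac52\,2^{-j},\qquad1\le j\le d+1. \eqno(11)
$$
Put $\rho_j=\rho(y_j)$ and $\mathcal E=\sum_{j=1}^d2^{-j}\rho_j^2$. On $(y_{j-1},y_j]$ we have $\min(1,\gamma)\le3\rho_j$, by (9) and the monotonicity of $\gamma$. Beyond $y_d$ we use the bound 1. Then (8), (10) and (11) give $I\le90\,\mathcal E+5\cdot2^{-d}$. By (5), for large $C$,
$$
\mathcal E\ge I/180 . \eqno(12)
$$

\medskip\noindent{\it Case 2.}

We first count $\mathcal U_k$. The points $y_j-y_i$, $0\le i<j\le d$, cut $(0,\infty)$ into at most $d^2+1$ intervals, and on each of them all the functions $m_j$ are affine. Fix the intervals containing $\eta_1,\dots,\eta_k$. The vector $(2^j\sum_r\theta_rm_j(\eta_r))_{j\le d}$ then lies in a fixed linear space of dimension at most $2k$.

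The rounding of this vector is determined by $d(d+1)$ affine inequalities. On a space of dimension $p$, a system of $m$ such inequalities has at most $\sum_{i\le p}\binom mi\le(m+1)^p$ patterns of truth values. Taking $j_0$ into account,
$$
|\mathcal U_k|\le(d+1)(d^2+1)^k(d^2+d+1)^{2k}\le(d+1)^{7k}. \eqno(13)
$$

Now let $j_0$ be the number of $j\in\{1,\dots,d\}$ with $\gamma(y_j)\le1$. Suppose $j_0\ge1$. On $[0,y_{j_0}]$, by (4) and (7),
$$
T_0\le T\le3T_0,\qquad f_0(y)\le f(y)+f(-y)\le3f_0(y).
$$
For $1\le i\le j_0$, monotonicity of the hazard and (10) give
$$
\frac{f_0(y_i)}{f_0(y_{i-1})}\ge\frac{T_0(y_i)}{T_0(y_{i-1})}\ge\frac{T(y_i)}{3T(y_{i-1})}\ge\frac1{10}.
$$
So $f_0$ varies by a factor at most 10 on $(y_{i-1},y_i]$. By (11), the $F_0$-measure of this interval lies between $2^{-i}/9$ and $\frac522^{-i}$. Hence
$$
\tilde p/90\le f_0\le25\,\tilde p\qquad\mbox{on }(0,y_{j_0}].
$$

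Let $1\le j\le j_0$ and $h>0$, and let $A$ be the integral of $f_0$ over $(\max(0,y_j-h),y_j]$. The difference $T_0(y_j-h)-T_0(y_j+h)$ is at least $A$. If $h\le y_j$, it is at most $2A$, because $f_0$ is nonincreasing. If $h>y_j$, it is at most $1\le18A$, because $(0,y_1]$ has $F_0$-measure at least $1/18$. Therefore
$$
m_j(h)/90\le T_0(y_j-h)-T_0(y_j+h)\le450\,m_j(h).
$$
Put $\mu_j=2^j\sum_r\epsilon_rm_j(h_r)$. Integrating with respect to $G$ and using (10), we get
$$
\mu_j/128\le\rho_j\le563\,\mu_j,\qquad1\le j\le j_0 . \eqno(14)
$$

Take the score $u\in\mathcal U_k$ with this $j_0$ (possibly zero), $\theta_r=\epsilon_r/128$ and $\eta_r=h_r$. For $j\le j_0$ its heights satisfy $\mu_j/256-2^{-d}\le a_j\le\mu_j/128$. For $j>j_0$ we have $a_j=\frac14$, and $\frac13\le\rho_j\le1$ by (9). Together with (14) this gives
$$
a_j\le\rho_j\le2^{18}(a_j+2^{-d}),\qquad1\le j\le d .
$$
The first inequality and (6) yield $\E u\ge\frac12\E u^2$. By (11), $\E u^2\ge\frac16\sum_j2^{-j}a_j^2$. So the second inequality yields
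$$
\mathcal E\le2^{37}\bigl(6\,\E u^2+2^{-d}\bigr).
$$
By (5) and (12), $\E u\ge cI$ once $C$ is large, with $c$ independent of $C$. By (13), ${\rm pen}(u)\le k+7k\ln(d+1)$. Hence $u$ is good for large $C$.

\medskip\noindent{\it Case 3.}

Put $z_j=\E\phi_j$, and let $\|\cdot\|$ be the Euclidean norm in $\mathbb R^d$. The functions $\phi_j$ have disjoint supports, and $\E\phi_j^2\le\frac54$ by (10). Since
$$
2^{j/2}M(y_j)=\sum_{i=j}^d2^{-(i-j)/2}z_i,
$$
Young's inequality for convolutions gives $\sum_j2^jM^2(y_j)\le12\|z\|^2$. Hence $\mathcal E\le19\|z\|^2$, and by (12)
$$
\|z\|^2\ge I/3420 . \eqno(15)
$$
We exclude three events of the second sub-sample.

(i) By (3) and (5), as in the proof of (10), except with probability $e^{-3t}$ at most $\frac32n2^{-j}$ absolute values exceed $y_j$, for every $j\le d$. Then $|\hat z_j|\le\frac32\,2^{-j/2}$. So $|u_*|\le\frac34$, and $u_*$ is not replaced by zero.

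(ii) The function $g=\sum_jz_j\phi_j$ satisfies $|g|\le\frac54$, $\E g=\|z\|^2$ and $\E g^2\le\frac54\|z\|^2$. Its mean over the second sub-sample is $\langle\hat z,z\rangle$. Lemma 1 with $v=-g/60$ and (15) give, for large $C$,
$$
\Pb\{\langle\hat z,z\rangle\le\tfrac12\|z\|^2\}\le e^{-n\|z\|^2/240}\le e^{-3t}.
$$

(iii) Put $s^2=(d+t)/n$, and call $j$ central if $2^{-j}\ge s^2$. Let $\xi$ be a unit vector supported on the central indices. The function $g_\xi=\sum_j\xi_j\phi_j$ satisfies $|g_\xi|\le1/s$ and $\E g_\xi^2\le\frac54$. Lemma 1 with $v=sg_\xi/6$ gives
$$
\Pb\{\langle\xi,\hat z-z\rangle\ge21s\}\le e^{-3ns^2}=e^{-3(d+t)}.
$$
The sphere of such vectors has a $\frac12$-net with at most $5^d$ points. So, except with probability $e^{-3t}$, the central part of $\hat z-z$ has norm at most $42s$.

By (i), the remaining indices contribute at most $\frac92s^2$ to $\|\hat z\|^2$. Thus, outside the three events,
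$$
\|\hat z\|^2\le2\|z\|^2+3600\,(d+t)/n .
$$
We have $\varkappa\le\frac12$ and $\varkappa(d+t)\le\frac12(t+\sqrt{td})$. Therefore
$$
\E u_*=\varkappa\langle\hat z,z\rangle\ge\tfrac12\varkappa\|z\|^2,
$$
$$
\E u_*^2\le\tfrac54\varkappa^2\|\hat z\|^2\le\varkappa\Bigl(\tfrac54\|z\|^2+2250\,\frac{t+\sqrt{td}}n\Bigr).
$$
By (15), for large $C$ the last expression is at most $2\varkappa\|z\|^2\le4\E u_*$. Finally, $\varkappa(t+\sqrt{td})\ge t/2$, so $n\E u_*\ge Ct/13680$. The penalty of $u_*$ is zero, and hence $u_*$ is good for large $C$.

Theorem 2 is proved.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arias-Castro, E., Wang, M. (2017). Distribution-free tests for sparse heterogeneous mixtures. {\it TEST} 26.
\item Balabdaoui, F., Doss, C.R. (2018). Inference for a two-component mixture of symmetric distributions under log-concavity. {\it Bernoulli} 24; arXiv:1411.4708.
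\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. {\it Bernoulli} 8.
\item Bordes, L., Mottelet, S., Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. {\it Ann. Statist.} 34.
\item Brodsky, B.E., Darkhovsky, B.S. (2013). Asymptotically optimal detection of changes in stochastic models with switching regimes. arXiv:1301.5722.
\item Brodsky, B.E., Darkhovsky, B.S. (2017). Models with varying structure. arXiv:1710.10885.
\item Butucea, C., Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. {\it Scand. J. Statist.} 41; arXiv:1111.2247.
\item Cai, T.T., Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. {\it IEEE Trans. Inform. Theory} 60.
\item Compton, S., Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
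\item Donoho, D., Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} 32.
\item Gadat, S., Kahn, J., Marteau, C., Maugis-Rabusseau, C. (2020). Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 56; arXiv:1604.00306.
\item Hartigan, J.A. (1985). A failure of likelihood asymptotics for normal mixtures. {\it Proc. Berkeley Conf. in Honor of J. Neyman and J. Kiefer}, vol. 2.
\item Hunter, D.R., Wang, S., Hettmansperger, T.P. (2007). Inference for mixtures of symmetric distributions. {\it Ann. Statist.} 35.
\item Ingster, Yu.I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.} 6.
\item Kim, I., Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. {\it Bernoulli} 30.
\item Laurent, B., Marteau, C., Maugis-Rabusseau, C. (2016). Non-asymptotic detection of two-component mixtures with unknown means. {\it Bernoulli} 22; arXiv:1304.6924.
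\item Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\it Ann. Statist.} 3.
\item Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item Wasserman, L., Ramdas, A., Balakrishnan, S. (2020). Universal inference. {\it Proc. Natl. Acad. Sci. USA} 117.
\item Wei, Y., Wainwright, M.J., Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. {\it Ann. Statist.} 47.
\end{list}

\end{document}
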